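# A detached boundary layer in fixed-lag estimation of a diffusion tensor

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent preprint shows that the tensor of a reversible, conormally reflected diffusion on a smooth bounded domain in dimension $d\ge2$ can be estimated consistently from positions at one fixed lag. We study how accurate any estimator can be up to the boundary. For $C^s$ balls of sufficiently large radius, with integer $s\ge 8(d+4)$, we determine the minimax risk at every point, with constants independent of the point. At each fixed point, in the interior or on the boundary, the rate for $N$ observations is $N^{-s/(2s+d+4)}$. This rate is not uniform. The risk peaks at distance $N^{-1/(4s+2d+11)}$ from the boundary, where it has order $N^{-s/(2s+d+11/2)}$. The same layer determines the global rates: $N^{-(4s+1)/(8s+4d+22)}$ in $L^2$ and $(\log N/N)^{s/(2s+d+11/2)}$ in the supremum norm. The lower bounds hold for every integer $s\ge1$, even when the invariant density is known.

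## 1 Problem, model and contribution

We work in the model of [1]. The known domain $D\subset\mathbb R^d$, $d\ge2$, is bounded, connected and smooth. The unknown fields $S=S^T$ and $\mu$ are smooth on $\overline D$, with

$$
0<\ell I\le S\le\Lambda I,\qquad 0<c\le\mu\le C,\qquad \int_D\mu=1. \tag{1}
$$

We assume $\ell<\Lambda$ and $c\le1/\operatorname{vol}(D)\le C$. For a fixed $\Delta>0$, the data are the states $Y_i=X_{i\Delta}$, $0\le i\le N$, of the stationary diffusion generated by

$$
Lu=\mu^{-1}\operatorname{div}(S\nabla u),\qquad n\cdot S\nabla u=0\ \text{ on }\partial D. \tag{2}
$$

Write $q$ for the density of $(Y_0,Y_1)$ and $t_x=\operatorname{dist}(x,\partial D)$.

The estimator in [1] fits the eigenfunction equations at each point. It converges locally uniformly and, after clipping, in $L^2(D)$. Its analysis uses the positivity of a Gram matrix $A(x)$ of eigenfunction jets at interior points. It gives no rate and does not describe what happens as $x$ approaches the boundary.

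We show that the boundary imposes a polynomial loss on every estimator, and that the loss is greatest at a positive, shrinking distance from the boundary. The least favourable perturbations oscillate tangentially at scale $h$, and have depth and thickness $\sqrt h$. The transition operator damps them by $h^3$, compared with $h^2$ for divergence-free perturbations in the interior. For $s\ge8(d+4)$ we prove matching upper bounds at all depths, and we show that the least eigenvalue of $A(x)$ has order $t_x^6$. For smaller $s$ we prove only the lower bounds.

**Earlier work and borrowed tools.** Hansen–Scheinkman [2] identify a reversible generator from one lag. In dimension one, Gobet–Hoffmann–Reiß [3] obtain the minimax rate $N^{-s/(2s+3)}$ on compact subintervals. Nickl [4] and Alberti–Barnes–Jambhale–Nickl [5] treat scalar diffusivities in higher dimensions. The latter prove the $L^1$ contraction rate $N^{-(s-1)/(2s+d+2)}$ when the diffusivity is known near the boundary. Our identity (5) is a version of the pseudo-linearisation in [4, 5], and Lemma 5 adapts the cutoff argument of [5, Lemma 3.8] and [1, Proposition 4].

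Bal–Uhlmann [6] recover a matrix coefficient from solutions with nondegenerate gradients and Hessians, losing two derivatives. The exponent $s/(2s+d+4)$ is the usual one for that loss, and we claim no priority for it. Conormal reflection makes their nondegeneracy condition fail at the boundary. We know of no earlier description of the resulting layer or its rates.

Our perturbations are modelled on Airy stress functions, and their scaling is that of Grushin's operator. Lemma 8 uses the multiplier method familiar from Morawetz's work on equations of mixed type [7]. The upper bound combines eigenfunction estimating equations [8], the duality of optimal recovery [9], and the median-of-means device.

## 2 The risk profile

For an integer $s\ge1$, let $\Theta$ consist of the smooth pairs satisfying (1) and $\|S\|_{C^s}+\|\mu\|_{C^s}\le R$. Implicit constants may depend on $D,\Delta,s,R$ and the bounds in (1). In Section 3 they may also depend on a fixed smooth reference pair.

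Let $-Lu_j=\gamma_ju_j$, with $(u_j)$ orthonormal in $L^2(\mu)$, and put $\kappa_j=e^{-\Delta\gamma_j}$. The domain of $L$ consists of the $H^2$ functions satisfying the boundary condition. Standard elliptic regularity and the min–max principle give, uniformly on $\Theta$,

$$
\|\varphi\|_{H^{k+2}}\lesssim\|(I-L)\varphi\|_{H^k}\quad(\varphi\in\operatorname{dom}L,\ 0\le k<s),\qquad 1+\gamma_j\asymp(1+j)^{2/d}. \tag{3}
$$

In particular, $\|u_j\|_{H^{s+1}}$ grows at most polynomially in $j$.

**Lemma 1 (Comparison of transitions).** *Let $(S,\mu)$ and $(S',\mu')$ be continuous pairs satisfying (1). Put $T=S'-S$ and $\delta=\|T\|_\infty+\|\mu'-\mu\|_\infty$. For $0<\tau\le\Delta$,*

$$
\|e^{\tau L'}-e^{\tau L}\|_{L^2\to H^1}\lesssim\delta\tau^{-1/2}. \tag{4}
$$

*Set $\mathcal G_j'=\int_0^\tau e^{-(\tau-\sigma)\gamma_j}e^{\sigma L'}d\sigma$. Then, for $g\in L^2$,*

$$
\langle g,(e^{-\tau\gamma_j}-e^{\tau L'})u_j\rangle_{\mu'}
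=\int T\nabla u_j\cdot\nabla\mathcal G_j'g-\gamma_j\int(\mu'-\mu)\,u_j\,\mathcal G_j'g. \tag{5}
$$

*For fixed $\tau$, the maps $\mathcal G_j':L^2\to\operatorname{dom}L'$ are uniformly bounded isomorphisms for the graph norm. Their inverses are uniformly bounded when $\gamma_j$ is bounded.*

*Proof.* Take $z$ on the contour $1+e^{\pm3\pi i/4}[0,\infty)$. The forms of $z-L$ and $z-L'$ are coercive in modulus for the norm $\|v\|_z=\|\nabla v\|+|z|^{1/2}\|v\|$. Thus $v=(z-L)^{-1}g$ satisfies $\|v\|_z\lesssim|z|^{-1/2}\|g\|$. The difference $(z-L')^{-1}g-v$ solves the primed weak equation with right side

$$
\varphi\mapsto\int(\mu'-\mu)(g-zv)\bar\varphi-\int T\nabla v\cdot\nabla\bar\varphi .
$$

Its norm $\|\cdot\|_z$ is therefore $O(\delta|z|^{-1/2}\|g\|)$. Integrating against $e^{\tau z}$ proves (4).

For (5), use $(-L'-\gamma_j)\mathcal G_j'=e^{-\tau\gamma_j}-e^{\tau L'}$ and subtract the weak equation of $u_j$. Finally, the spectral multiplier of $\mathcal G_j'$ lies between $e^{-\tau\gamma_j}b(\lambda)$ and $b(\lambda)$, where $b(\lambda)=\int_0^\tau e^{-\sigma\lambda}d\sigma\asymp(1+\lambda)^{-1}$. ∎

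For $0<h\le1$ and $t\ge0$, define a weight $\rho$, and let the bandwidth $h_N(x)$ be the unique solution of the second equation:

$$
\rho(h,t)=\max\{1,\min(t/h,\,1/t)\},\qquad Nh^{2s+d+4}=\rho(h,t_x)^3. \tag{6}
$$

We have $\rho\le h^{-1/2}$, with equality at $t=\sqrt h$. Put $r_N(x)=h_N(x)^s$ and $t_N^*=N^{-1/(4s+2d+11)}$. Explicitly,

$$
r_N(x)\asymp
\begin{cases}
N^{-s/(2s+d+4)},& t_x\le N^{-1/(2s+d+4)},\\
(t_x^3/N)^{s/(2s+d+7)},& N^{-1/(2s+d+4)}\le t_x\le t_N^*,\\
(Nt_x^3)^{-s/(2s+d+4)},& t_x\ge t_N^*.
\end{cases}
$$

All infima below range over measurable estimators.

**Theorem 2 (Detached boundary layer).** *There is $R_0=R_0(D,\ell,\Lambda,s)$ such that the following holds for $R\ge R_0$ and all large $N$.*

*(a) For every integer $s\ge1$, uniformly in $x\in\overline D$, and for each $1\le p<\infty$,*

$$
\inf_{\widehat S}\sup_\Theta\mathbb E|\widehat S(x)-S(x)|\gtrsim r_N(x), \tag{7}
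$$

$$
\inf_{\widehat S}\sup_\Theta\mathbb E\|\widehat S-S\|_{L^p(D)}\gtrsim N^{-\frac{2s+1/p}{4s+2d+11}}, \tag{8}
$$

$$
\inf_{\widehat S}\sup_\Theta\mathbb E\|\widehat S-S\|_{L^\infty(D)}\gtrsim\Big(\frac{\log N}{N}\Big)^{\frac{2s}{4s+2d+11}}. \tag{9}
$$

*These bounds remain true if $\mu$ is known to be uniform.*

*(b) If $s\ge8(d+4)$, the reverse inequalities hold as well, with $\mu$ unknown.*

*(c) Let $(S_0,\mu_0)$ be any smooth pair satisfying (1), with $\ell I<S_0<\Lambda I$ on $\overline D$. Let $s\ge1$ and $a>0$. Every boundary point is the limit of points $x_N$ for which*

$$
\inf_{\widehat S}\ \sup_{\|S-S_0\|_{C^s}\le a}\mathbb E_{S,\mu_0}|\widehat S(x_N)-S(x_N)|\gtrsim N^{-s/(2s+d+5)}.
$$

*Here $S$ is smooth and satisfies (1), and the constant depends on $S_0,\mu_0,a$.*

For the $L^2$ loss used in [1], the bound (8) is polynomially larger than $N^{-s/(2s+d+4)}$ as soon as $s>(d+4)/4$. Part (c), which is not claimed to be sharp, shows that a polynomial loss in the supremum norm occurs near every such model.

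## 3 Nearly invisible perturbations

Call a boundary chart $x=\Psi(y,t)$, with $y\in\mathbb R^{d-1}$ and $t\ge0$, *conormal* if $\partial_t\Psi$ is parallel to $Sn$ at $t=0$. In such a chart $t\asymp t_x$, and the boundary condition reads $\partial_tu=0$. Hence, for an eigenfunction $u$,

$$
Zu:=t^{-1}\partial_tu=\int_0^1\partial_t^2u(y,\sigma t)\,d\sigma
$$

is smooth. Represent a symmetric field $T$ in the chart by

$$
\mathcal T=|\det D\Psi|\,D\Psi^{-1}(T\circ\Psi)D\Psi^{-T}
=\begin{pmatrix}W&V\\V^T&U\end{pmatrix},\qquad B=tU. \tag{10}
$$

This preserves the integral $\int T\nabla u\cdot\nabla\varphi$. The product rule gives

$$
\begin{aligned}
\operatorname{div}(\mathcal T\nabla u)={}&(\operatorname{div}_yW+\partial_tV)\cdot\nabla_yu+(t\operatorname{div}_yV+\partial_tB)\,Zu\\
&+W:\nabla_y^2u+2tV\cdot\nabla_yZu+B\,\partial_tZu .
\end{aligned} \tag{11}
$$

**Lemma 3 (Information bound).** *Fix a smooth pair $(S,\mu)$. Suppose that $T$ is smooth, $S+T$ satisfies (1), $\|T\|_{C^1}\le1$, and*

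$$
\Big|\int T\nabla u_j\cdot\nabla\varphi\Big|\le\varepsilon\|u_j\|_{C^6}\|\varphi\|_{H^2}\qquad(j\ge0,\ \varphi\in H^2(D)).
$$

*Then, for every integer $k\ge1$, the laws of the data satisfy*

$$
\operatorname{KL}(\mathbb P_{S+T,\mu}\,\|\,\mathbb P_{S,\mu})\le C_kN(\varepsilon+\|T\|_\infty^k)^2 .
$$

*Proof.* The operator $E_\tau=e^{\tau L'}-e^{\tau L}$ is self-adjoint on $L^2(\mu)$. By (5) and (3), $\|E_\tau u_j\|\le C_\tau\varepsilon\|u_j\|_{C^6}$. The reference pair is smooth, so these $C^6$ norms grow polynomially. Thus $\|E_\tau e^{\tau L}\|_{\rm HS}\le C_\tau\varepsilon$. The identity $E_{2\tau}=E_\tau e^{\tau L}+e^{\tau L}E_\tau+E_\tau^2$ and (4) now give

$$
\|E_{2\tau}\|_{\rm HS}\le C_\tau\big(\varepsilon+\|T\|_\infty\|E_\tau\|_{\rm HS}\big).
$$

Apply this $k$ times, and bound $\|E_{\Delta/2^k}\|_{\rm HS}$ by the eigenvalue estimate in (3). We obtain $\|q'-q\|_{L^2}\le C_k(\varepsilon+\|T\|_\infty^k)$.

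The fixed density $q$ is positive on $\overline D\times\overline D$, by the strong maximum principle and Hopf's lemma. The two chains have the same initial law, so their divergence is $N\int q'\log(q'/q)\le N\int(q'-q)^2/q$. ∎

**Proposition 4 (Perturbations in the layer).** *Fix a smooth pair and a conormal chart. Let $(y_0,t_0)$ lie in a small fixed neighbourhood of its origin, let $h$ be small, and put $\rho=\rho(h,t_0)$. Assume either that $L$ is a constant multiple of the Laplacian in the chart, or that $t_0\le h^{2/3}$.*

*Let $\Omega$ be the box centred at $(y_0,t_0)$ with tangential sides $h$ and normal side $h\rho$, intersected with $\{t\ge0\}$. There is a smooth symmetric $T$ supported in $\Psi(\Omega)$ such that $\|T\|_{C^s}\lesssim1$, $|T(\Psi(y_0,t_0))|\asymp\|T\|_\infty\asymp h^s$, and*

$$
\Big|\int T\nabla u_j\cdot\nabla\varphi\Big|\lesssim h^{s+2+d/2}\rho^{-3/2}\,\|u_j\|_{C^6}\|\varphi\|_{H^2(\Psi(\Omega))}. \tag{12}
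$$

*Proof.* Write $\partial_1=\partial/\partial y_1$, and fix $\zeta\in C_c^\infty((-\frac12,\frac12)^d)$ with $\partial_1^4\zeta(0)=1$.

Suppose first that $t_0\ge h$. Then $h\le h\rho\le t_0\le1/\rho$. Set

$$
F=h^{s+4}t_0\,\zeta\Big(\frac{y-y_0}{h},\frac{t-t_0}{h\rho}\Big),
$$

$$
B=\partial_1^4F,\qquad V_1=-t^{-1}\partial_t\partial_1^3F,\qquad W_{11}=\partial_t(t^{-1}\partial_t\partial_1^2F),
$$

and let the other entries of $V$ and $W$ vanish. The sizes of $U,V,W$ are $O(h^s)$, $O(h^s/\rho)$ and $O(h^s/\rho^2)$. Each derivative costs at most a factor $O(1/h)$, and $U(y_0,t_0)=h^s$.

The first line of (11) vanishes identically. In the second line, $W$ and $tV$ are $O(h^s/\rho^2)$. The last term has the same size under either hypothesis:

- In the Laplacian case, the relation $\partial_tLu_j=0$ at $t=0$ gives $\partial_t^3u_j=0$ there. Hence $\partial_tZu_j$ and its first two $y$-derivatives are $O(t\|u_j\|_{C^6})$, and $tB=O(h^st_0^2)=O(h^s/\rho^2)$.
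- If $t_0\le h^{2/3}$, then $t_0\le\rho^{-2}$, so $B$ itself is $O(h^s/\rho^2)$.

Each of $W,V,B$ is $\partial_1^2$ of a function whose bound is smaller by a factor $h^2$. Multiply (11) by $\varphi$, integrate by parts twice in $y_1$, and use $|\Omega|^{1/2}=h^{d/2}\rho^{1/2}$. This gives (12).

If $t_0<h$, then $\rho=1$. Take $W=V=0$ and $U=h^s(\partial_1^4\zeta)((y-y_0)/h,(t-t_0)/h)$ on $t\ge0$. The boundary flux $U\partial_tu_j$ vanishes, and $B$ and $\partial_tB$ are $O(h^s)$. The same integration by parts applies. ∎

*Lower bounds in Theorem 2.* Near a boundary point, choose rotated coordinates in which $D$ lies above the graph of a function $b$ with $\nabla b(0)=0$. The chart $\Psi(y,t)=(y,b(y)+t)$ preserves volume. Take $\mu$ uniform and $\lambda_0=(\ell+\Lambda)/2$. Put $S=\lambda_0D\Psi D\Psi^T$ near the point, and join it to $\lambda_0I$ by a cutoff. On a small enough neighbourhood this keeps $\ell I<S<\Lambda I$. The chart is conormal, and $L$ is a multiple of the Laplacian in it.

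Finitely many such reference pairs make Proposition 4 available throughout a collar of $\partial D$. Choose $R_0$ to exceed all their norms by one.

At a point $x$ outside the collar we have $\rho\asymp1$. Use any of these pairs, put $F=h^{s+4}\zeta((\cdot-x)/h)$, and set

$$
T_{11}=\partial_1^2\partial_2^2F,\qquad T_{12}=T_{21}=-\partial_1^3\partial_2F,\qquad T_{22}=\partial_1^4F,
$$

with all other entries zero. Then $\operatorname{div}(T\nabla u)=T:\nabla^2u$, and (12) follows as before.

Multiply all perturbations by a small constant $\alpha$. Each bandwidth below is at most a fixed negative power of $N$. We may thus choose $k$ in Lemma 3 so that $N\|T\|_\infty^{2k}=o(1)$.

For $h=h_N(x)$, the divergence is

$$
O\big(\alpha^2Nh^{2s+d+4}\rho^{-3}\big)+o(1)=O(\alpha^2)+o(1).
$$

The two-point inequality [10, Theorem 2.2] proves (7). For part (c), use a conormal chart of $(S_0,\mu_0)$, with $h=N^{-1/(2s+d+5)}$ and $t_0=h^{2/3}$. Then $\rho^3=1/h$, and the same argument applies.

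For the global bounds we use Fano's method [10, Theorem 2.5]. Suppose that a reference parameter and $J\ge2$ alternatives are pairwise $2r$-separated, and that each divergence from the reference is at most $(\log J)/10$. Then the minimax risk is at least a constant times $r$.

Take $t_0=\sqrt h$, and place $m\asymp h^{-(d-1)}$ disjoint tangential translates of the perturbation in one chart. Each has $\|T\|_{L^p}^p\asymp h^{sp+d-1/2}$. By disjointness and Cauchy–Schwarz, the sum over any subset satisfies (12) with an extra factor $\sqrt m$ and the norm of $H^2(D)$.

If $Nh^{2s+d+11/2}=1$, all divergences are $O(\alpha^2m)+o(1)$. The Varshamov–Gilbert lemma supplies $2^{m/8}$ subsets at Hamming distance at least $m/8$ from each other and from the empty set. Their $L^p$ separation is at least of order $\alpha h^{s+1/(2p)}$, which proves (8).

For (9), use the $m$ single translates and $Nh^{2s+d+11/2}=\log N$. Since $d\ge2$, we have $\log m\asymp\log N$. ∎

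## 4 Spectral jets at the boundary

From now on $s\ge8(d+4)$, and all constants are uniform on $\Theta$. Let $\mathcal U_\Gamma$ be the span of the eigenfunctions with $\gamma_j\le\Gamma$. By (3), it has bounded dimension, and its unit ball is bounded in $C^{s-d}(\overline D)$. The *even jet* of $v$ in a chart consists of the numbers $\partial_y^\nu\partial_t^{2i}v(0)$ with $|\nu|+2i\le4$.

**Lemma 5 (Uniform finite excitation).** *Consider conormal charts of a fixed size that are bounded, together with their inverses, in $C^{d+20}$. There is $\Gamma$ such that every even jet of norm one is attained by some $u\in\mathcal U_\Gamma$ with $\|u\|_{L^2}\lesssim1$. For fixed $t_1>0$, the same holds for ordinary second-order jets at points with $t_x\ge t_1$.*

*Proof.* Let $k=\lfloor d/4\rfloor+4$. Multiply $\sum_{i<2k}v_i(y)t^i/i!$ by a cutoff in $t$, and call the result $v$. Choose $v_0,v_2,v_4$ as cut-off polynomials realizing the jet. Set $v_1$ and the remaining even coefficients to zero.

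At $t=0$, the expression $\partial_tL^iv$ is a uniformly positive multiple of $v_{2i+1}$, plus terms involving only $v_0,\dots,v_{2i}$ and their derivatives. Choose $v_3,\dots,v_{2k-1}$ successively to make these expressions vanish. Bounding $v$ in $C^{2k}$ uses at most $4k\le d+16$ derivatives of the coefficients of $L$. Hence $v\in\operatorname{dom}L^k$ and $\|(I-L)^kv\|\lesssim1$.

By (3), the spectral tail of $v$ above $\Gamma$ is $O(1/\Gamma)$ in $H^{2k-2}\subset C^4$. For large $\Gamma$, the linear map from the prescribed jet to the even jet of the spectral truncation is therefore within $1/2$ of the identity. Invert it. In the interior, start from a cut-off quadratic polynomial instead. ∎

**Proposition 6 (Boundary normal form).** *There are $\Gamma,l>0$ with the following property. Each pair in $\Theta$ has, at each boundary point, a conormal chart on $Q=(-l,l)^{d-1}\times[0,l)$ whose coordinates $y_i$ belong to $\mathcal U_\Gamma$. There are symmetric matrices $M(y)$ and $\Xi(y)$ such that*

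$$
\operatorname{div}(\mathcal T\nabla u)=f\cdot\mathcal Ju
$$

*for every smooth symmetric $T$ and every finite combination $u$ of eigenfunctions. Here, with $Hu=\nabla_y^2u-\Xi Zu$,*

$$
\begin{aligned}
f=(f_0,\dots,f_4)&=\big(\operatorname{div}_yW+\partial_tV,\ \ t\operatorname{div}_yV+\partial_tB+W:\Xi,\ \ W+MB,\ \ 2tV,\ \ tB\big),\\
\mathcal Ju&=\big(\nabla_yu,\ \ Zu,\ \ Hu,\ \ \nabla_yZu,\ \ t^{-1}(\partial_tZu-M:Hu)\big).
\end{aligned} \tag{13}
$$

*There are also functions $w_i\in\mathcal U_\Gamma$ for which the square matrix $(\mathcal Jw_i)_i$ is invertible on $Q$. The functions $y_i,w_i$ are bounded in $L^2(D)$. The chart, its inverse, $M$, $\Xi$ and the inverse matrix are bounded in $C^5$.*

*Proof.* Start with the chart that follows the segments in direction $-Sn$ from the boundary. By Lemma 5, choose $y_1,\dots,y_{d-1},z\in\mathcal U_\Gamma$ such that, at the origin, the $y_i$ vanish and have the coordinate vectors as gradients, while $\nabla z=0$ and $\partial_t^2z=1$.

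Use the $y_i$ as tangential coordinates. The chart stays conormal, because their conormal derivatives vanish. Since $\partial_tz=0$ on the boundary, we can write $z=z_0(y)+t^2k(y,t)/2$ with $k(0)=1$. Replace $t$ by $t\sqrt k$. The new chart is conormal, has uniform size and $C^{s-d-2}$ bounds, and satisfies

$$
z=z_0(y)+t^2/2 .
$$

Put $\Xi=\nabla^2z_0$.

At $t=0$, the mixed second-order coefficients of $L$ vanish, and $\partial_tu=\partial_tLu=0$. Solving the last equation for $\partial_t^3u=2\partial_tZu$ gives

$$
\partial_tZu=M:\nabla_y^2u+a_1\cdot\nabla_yu+a_0Zu\qquad(t=0),
$$

with coefficients that depend on $y$ but not on $u$. Taking $u=y_i$ shows that $a_1=0$. Taking $u=z$ shows that $a_0=-M:\Xi$. The last entry of $\mathcal Ju$ is therefore smooth, and the asserted identity is a rearrangement of (11).

At the origin, that last entry equals $\partial_t^4u/3+(M:\Xi)(M:Hu)$. Thus $\mathcal Ju(0)$ is an invertible triangular transform of

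$$
(\nabla_yu,\ \partial_t^2u,\ \nabla_y^2u,\ \nabla_y\partial_t^2u,\ \partial_t^4u)(0).
$$

Apply Lemma 5 in the new chart, increasing $\Gamma$, to make $(\mathcal Jw_i(0))_i$ the identity. Then decrease $l$. ∎

The Gram matrix of [1] is characterized by

$$
\theta^TA(x)\theta=\sum_j\kappa_j^4\,|\operatorname{div}(T\nabla u_j)(x)|^2,\qquad\theta=(T(x),\operatorname{div}T(x)).
$$

**Corollary 7 (Conditioning of the pointwise fit).** *For $s\ge8(d+4)$, we have $\lambda_{\min}(A(x))\asymp t_x^6$ uniformly on $\Theta$ and $D$.*

*Proof.* Lemma 5 treats points away from the boundary. Near it, Proposition 6 and the bound $\sum_j\kappa_j^4\|u_j\|_{C^4}^2\lesssim1$ give $\theta^TA\theta\asymp|f|^2$. Also $|\theta|\asymp|(W,V,U,f_0,\xi)|$, where $\xi=\operatorname{div}_yV+\partial_tU$. Since $f_1=t\xi+U+W:\Xi$, solving (13) gives $|\theta|\lesssim t^{-3}|f|$. For $f=(0,0,0,0,1)$ we obtain $\xi=-t^{-3}+O(t^{-2})$, so this order is attained. ∎

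## 5 Sharp deterministic stability

Fix $t_1>0$ so small that the images of the boxes $Q/8$ cover $\{t_x\le t_1\}$. Fix $\Gamma$ large enough for Proposition 6 and for the interior part of Lemma 5. Define

$$
\|T\|_*=\max_{\gamma_j\le\Gamma}\ \sup\Big\{\Big|\int T\nabla u_j\cdot\nabla\varphi\Big|:\ \varphi\in\operatorname{dom}L,\ \|\varphi\|_{H^2}\le1\Big\}.
$$

Eliminating $W$ and $V$ from (13) leads to a second-order equation for $B$. Its type depends on $M$, which may vanish or be indefinite. The next estimate needs no sign condition.

**Lemma 8 (Multiplier estimate).** *Let $M(y)$ be a real symmetric $C^1$ matrix field. Let $X$ be real, smooth and compactly supported in $\{t\ge0\}$, with $X=O(t^3)$. Then, in $L^2(dy\,dt)$,*

$$
\|t^{-2}\partial_tX\|\le5\,\big\|\partial_t(t^{-1}\partial_tX)+\operatorname{div}_y(M\nabla_yX)\big\|.
$$

*Proof.* Put $a=\|t^{-2}\partial_tX\|$ and $b=\|t^{-3}X\|$. Integration by parts gives $b^2=\frac25\int t^{-5}X\partial_tX$, so $b\le\frac25a$. Use the multiplier

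$$
P=t^{-1}\partial_t(X/t)=t^{-2}\partial_tX-t^{-3}X,\qquad\|P\|\le\tfrac75a .
$$

The tangential term contributes

$$
\int P\operatorname{div}_y(M\nabla_yX)=-\tfrac12\int\partial_t\big[M\nabla_y(X/t)\cdot\nabla_y(X/t)\big]=0 .
$$

The other term contributes

$$
\int P\,\partial_t(t^{-1}\partial_tX)=\tfrac12a^2+\big(a^2-\tfrac{15}2b^2\big)\ge\tfrac3{10}a^2 .
$$

All boundary terms vanish because $X=O(t^3)$. Apply Cauchy–Schwarz. ∎

**Proposition 9 (Stability at every depth).** *For $s\ge8(d+4)$, every pair in $\Theta$, every smooth symmetric $T$, and all $x\in\overline D$ and $0<h\le1$,*

$$
|T(x)|\lesssim h^{-2-d/2}\rho(h,t_x)^{3/2}\|T\|_*+h^s\|T\|_{C^s}. \tag{14}
$$

*Proof.* We may assume that $\|T\|_{C^s}=1$ and that $h$ is small. Put

$$
\varepsilon=\|T\|_*+h^{s+3+d/2},\qquad e=h^{-2}\varepsilon .
$$

Since $\rho\le h^{-1/2}$, it suffices to show that $|T(x)|\lesssim h^{-d/2}\rho^{3/2}e+h^s$. Work in a chart from Proposition 6. Let $\chi$ be a smooth cutoff equal to one on $[0,1]$ and zero on $[2,\infty)$.

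*Step 1: bounds for the error terms.* In this step the norm is that of $L^2(Q)$. Let $\eta=h^{16/15}$. The assumption on $s$ gives $\eta^{s+1}\le\varepsilon$. Each $\operatorname{div}(T\nabla w_i)$ is $O(\varepsilon)$ in $H^{-2}(D)$ and $O(1)$ in $H^{s-1}(D)$. Interpolating and inverting $(\mathcal Jw_i)_i$, we obtain

$$
\|f\|_{H^j(Q)}\lesssim\eta^{-2-j}\varepsilon\qquad(0\le j\le3).
$$

By (13),

$$
\partial_tB-(M:\Xi)B=f_1-\tfrac12\operatorname{div}_yf_3-f_2:\Xi,\qquad B|_{t=0}=0 .
$$

Gronwall's inequality gives $\|\partial_y^\nu\partial_tB\|\lesssim\eta^{-3-|\nu|}\varepsilon$ for $|\nu|\le2$.

We also have the uncertainty inequality

$$
\|v\|^2\lesssim\|tv\|\,(\|\partial_tv\|+\|tv\|).
$$

It follows from $\int v^2=-2\int tv\,\partial_tv$ after a cutoff near $t=l$. Apply it to $\partial_y^\nu B$, and use $W=f_2-MB$. Then apply it to $\partial_y^\nu V$, using $\partial_tV=f_0-\operatorname{div}_yW$. The results are

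$$
\|\partial_y^\nu B\|+\|\partial_y^\nu W\|\lesssim\eta^{-5/2-|\nu|}\varepsilon\quad(|\nu|\le2),\qquad
\|\partial_y^\nu V\|\lesssim\eta^{-11/4-|\nu|}\varepsilon\quad(|\nu|\le1).
$$

Since $\eta^{-15/4}=h^{-4}$, we conclude that

$$
h\big(\|f\|+\|W\|+\|V\|+\|B\|\big)+h^2\|\nabla_yV\|\lesssim e,\qquad\|B\|_{L^2(t<h)}\lesssim e. \tag{15}
$$

For the last bound, integrate $\partial_tB=f_1-W:\Xi-t\operatorname{div}_yV$ from $t=0$.

*Step 2: the smoothed system.* Extend $W$ evenly in $t$, and $V,B$ oddly. Extend $f_1,\dots,f_4$ evenly, and interpret $f_0$ as the distribution $\operatorname{div}_yW+\partial_tV$. For a smooth kernel $K$ supported in the unit ball, write $v_K=h^{-d}K(\cdot/h)*v$. Norms of smoothed fields are taken over $Q/2$, and constants may depend on $K$.

We claim that $\|f_K\|\lesssim e$. By duality and reflection, it is enough to bound by $O(e)$ the pairing with smooth test functions $\varphi$ compactly supported in $Q$ such that

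$$
\partial_t\varphi|_{t=0}=0,\qquad h^{|\nu|}\|\partial^\nu\varphi\|\le1\quad(|\nu|\le2).
$$

For the $i$th component of $f_0$, that pairing is $-\int\mathcal T\nabla y_i\cdot\nabla\varphi=O(e)$.

Every other component of $f$ has the form $\sum_ic_i\operatorname{div}(\mathcal T\nabla w_i)$, where $\sum_ic_i\nabla_yw_i=0$. Replace $c_i$ by

$$
\tilde c_i=c_i-t\chi(t/h)\,\partial_tc_i(y,0).
$$

This changes the pairing by $O(h\|f\|)=O(e)$. The functions $\tilde c_i\varphi$ belong to $\operatorname{dom}L$ and have $H^2$ norm $O(h^{-2})$. On integrating by parts, the boundary term is the integral of $\varphi V\cdot\sum_ic_i\nabla_yw_i=0$. The definition of $\|T\|_*$ now proves the claim.

For Lipschitz $a$ we have $\|(av)_K-av_K\|\lesssim h\|v\|_{L^2(Q)}$. By (15), such commutators are $O(e)$ for $v=W,V,B$. The extension of $f_2$ is $W+M\operatorname{sgn}(t)B$. Removing the sign changes its convolution on $t>0$ by $O(\|B\|_{L^2(t<h)})=O(e)$. Therefore

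$$
\|W_K+MB_K\|+\|tV_K\|+\|tB_K\|+\|\operatorname{div}_yW_K+\partial_tV_K\|+h\|\partial_tB_K\|\lesssim e. \tag{16}
$$

The last term uses $\partial_tB=f_1-\frac12\operatorname{div}_yf_3-W:\Xi$ and the identity $h\,\partial v_K=v_{\partial K}$. The same identity lets us replace the smoothed fields by their derivatives, at a cost $1/h$ for each derivative. Tangential derivatives preserve evenness of $K$ in $t$.

Now suppose that $K$ is even in $t$. Then $V_K=B_K=0$ at $t=0$, and Hardy's inequality gives $\|B_K/t\|\lesssim e/h$. Put $\omega=1+t/h$. From (16) and $\|B_K\|^2\le\|tB_K\|\|B_K/t\|$, we obtain

$$
\|B_K\|\lesssim h^{-1/2}e,\qquad\|W_K/\omega\|+h\|(\partial_tV_K)/\omega\|\lesssim e. \tag{17}
$$

The kernel $K'(y,t)=\int_{-\infty}^t\sigma K(y,\sigma)\,d\sigma$ is also even in $t$ and supported in the unit ball. It satisfies $tv_K-(tv)_K=h^2\partial_tv_{K'}$. Hence

$$
G:=t\operatorname{div}_yV_K+\partial_tB_K=(f_1)_K-(W:\Xi)_K+h^2\operatorname{div}_y\partial_tV_{K'} .
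$$

By (17) and the commutator bound,

$$
\|(\partial_y^\nu G)/\omega\|\lesssim h^{-|\nu|}e. \tag{18}
$$

*Step 3: parallel slices.* We show, for $K$ even in $t$, that the slices of $Q/4$ satisfy

$$
\|B_K(\cdot,t)\|_{L^2_y}\lesssim t\,h^{-1/2}\rho(h,t)^{3/2}e\qquad(t\ge h). \tag{19}
$$

For $t\ge\sqrt h$, use the trace inequality on the interval $(t,t+w)$, where $w=h/t$. By (16), the left side of (19) is

$$
O\big(w^{-1/2}e/t+w^{1/2}e/h\big)=O\big((ht)^{-1/2}e\big),
$$

as required.

For $t\le\sqrt h$, split $B_K=B_0+B_1$, where $B_1=\int_0^tG$. By (18),

$$
\|\partial_y^\nu B_1(\cdot,t)\|_{L^2_y}\lesssim h^{-|\nu|}t^{1/2}(1+t/h)\,e .
$$

Thus $B_1$ satisfies (19), and $\|\partial_y^\nu B_1\|\lesssim h^{-|\nu|}e$ on the strip $t<2\sqrt h$.

The other part satisfies $t^{-1}\partial_tB_0=-\operatorname{div}_yV_K$ and vanishes at $t=0$, so $B_0=O(t^3)$. By (16), with errors measured in $L^2$,

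$$
\partial_t(t^{-1}\partial_tB_0)=\operatorname{div}_y\operatorname{div}_yW_K+O(e/h)=-M:\nabla_y^2B_K+O(e/h^2).
$$

On the strip we therefore have

$$
\|\partial_t(t^{-1}\partial_tB_0)+M:\nabla_y^2B_0\|\lesssim h^{-2}e,\qquad
\|B_0\|+h\|\nabla_yB_0\|+h^{1/2}\|\partial_tB_0\|\lesssim h^{-1/2}e .
$$

Apply Lemma 8 to $X=\chi_1(y)\chi(t/\sqrt h)B_0$, where $\chi_1$ equals one on the base of $Q/4$ and is supported in the base of $Q/2$. The normal cutoff contributes

$$
O\big(h^{-1}\|\partial_tB_0\|+h^{-3/2}\|B_0\|\big)=O(h^{-2}e).
$$

Derivatives of $\chi_1$ and $M$ contribute $O(h^{-3/2}e)$. Thus $\|t^{-2}\partial_tX\|\lesssim h^{-2}e$. Integrating from zero gives $\|X(\cdot,t)\|_{L^2_y}\lesssim t^{5/2}h^{-2}e$, which completes (19).

*Step 4: point values.* Fix $(y,t)\in Q/8$ with $t\ge h$. We claim that, at this point,

$$
|B_K|/t+|V_K|+|W_K|\lesssim h^{-d/2}\rho^{3/2}e. \tag{20}
$$

For $B_K$, apply (19) to the kernels $\partial_y^\nu K$, and use the Sobolev inequality in $y$ at scale $h$. The same argument treats $V_K$ when $t\le\sqrt h$, because (17) gives $\|V_K(\cdot,t)\|_{L^2_y}\lesssim t^{3/2}h^{-2}e$.

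Next use the $d$-dimensional Sobolev inequality on the ball of radius $h/2$ about the point. Estimate (16) holds for all kernels, and by (15) we may freeze $M$ at the centre. This gives $t|V_K|+|W_K+MB_K|\lesssim h^{-d/2}e$, which supplies the rest of (20).

Choose $K$ even in $t$, with integral one and vanishing moments of orders $1,\dots,s$. Extend $T$ to $\mathbb R^d$ by an operator bounded on both $C^1$ and $C^s$. In (10), replace $\Psi$ and the coefficient factors by their first-order Taylor polynomials at the point. The resulting field is bounded in $C^s$. It equals $\mathcal T$ at the point, and differs from it by $O(h^2\|T\|_{C^1})$ within distance $h$. Since $t\ge h$, the values $W_K,V_K,B_K/t$ therefore differ from $W,V,U$ by $O(h^s+h^2\|T\|_{C^1})$. We have proved

$$
|T(x)|\lesssim h^{-d/2}\rho(h,t_x)^{3/2}e+h^s+h^2\|T\|_{C^1} \tag{21}
$$

for $C_1h\le t_x\le t_1$, with a fixed constant $C_1$.

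For $t_x<C_1h$, extrapolate along the inward normal by a polynomial of degree $s-1$, using the depths $C_1h,\dots,sC_1h$. The weights are bounded and the error is $O(h^s)$, so (21) persists.

For $t_x\ge t_1$, Lemma 5 expresses each entry of $T$ locally as $\sum_ic_i\operatorname{div}(T\nabla w_i)$, with bounded $w_i\in\mathcal U_\Gamma$ and $c_i$ bounded in $C^2$. Testing against $h^{-d}K((x-\cdot)/h)$ gives (21) there too.

Finally, $h^2\|T\|_{C^1}\lesssim h\|T\|_\infty+h^{s+1}$ by interpolation. Taking suprema in (21) and absorbing gives $\|T\|_\infty\lesssim h^{-d/2-3/4}e+h^s$. The last term of (21) is thus $O(h^{-d/2}e+h^s)$. ∎

## 6 Attainment from the dependent observations

In this section $(S',\mu')\in\Theta$ is the true pair and $(S,\mu)\in\Theta$ is a reference pair. Keep $T$ and $\delta$ from Lemma 1, take $\tau=\Delta$, and define $\mathcal G_j$ with $L$ in place of $L'$. All sums run over $\gamma_j\le\Gamma$.

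For $\varphi_j\in\operatorname{dom}L$, put $g_j=\mathcal G_j^{-1}\varphi_j$ and $\|\varphi\|=\sum_j\|\varphi_j\|_{H^2}$. Define

$$
F_\varphi(x,x')=\sum_j\Big\{g_j(x)\big[\kappa_ju_j(x)-u_j(x')\big]+\gamma_j\Big[u_j(x)\varphi_j(x)-\int u_j\varphi_j\mu\Big]\Big\}.
$$

This function depends only on $\varphi$ and the reference pair, and $\|F_\varphi\|_{L^2}\lesssim\|\varphi\|$. By (4), $\|\mathcal G_j'g_j-\varphi_j\|_{H^1}\lesssim\delta\|\varphi\|$. Hence (5) gives

$$
\Big|\int F_\varphi\,q'-\sum_j\int T\nabla u_j\cdot\nabla\varphi_j\Big|\lesssim\delta^2\|\varphi\|. \tag{22}
$$

In particular, $\int F_\varphi\,q=0$.

The eigenfunction expansion and (3) bound $q'$ uniformly in $C^{2d}(\overline D\times\overline D)$. The uniform spectral gap gives, for stationary data,

$$
\operatorname{Var}\Big(\frac1n\sum_{i<n}F(Y_i,Y_{i+1})\Big)\lesssim\frac{\|F\|_{L^2}^2}{n}. \tag{23}
$$

Indeed, conditioning at the endpoints bounds the covariance at lag $i\ge1$ by $(\kappa_1')^{i-1}\operatorname{Var}F$, as in [1, Eq. (13)].

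**Lemma 10 (Pilot estimator).** *From the first half of the data one can select a reference pair, in a deterministic finite subset of $\Theta$ depending on $N$, such that $\sup_\Theta\mathbb E\,\delta^2\lesssim N^{-1/2}$.*

*Proof.* By (22), $\|T\|_*\lesssim\|q'-q\|_{L^2}+\delta^2$. Optimize (14) in $h$, using $\rho\le h^{-1/2}$ and $s/(s+d/2+11/4)\ge3/4$. For $\mu'-\mu$, take marginals and interpolate between $L^2$ and $C^s$. Together these give

$$
\delta\lesssim\big(\|q'-q\|_{L^2}+\delta^2\big)^{3/4}.
$$

Thus $\delta\lesssim\|q'-q\|_{L^2}^{3/4}$ whenever $\delta$ is below a fixed small $\delta_0$.

On the set $\delta\ge\delta_0$, the distance $\|q'-q\|_{L^2}$ is bounded away from zero. Otherwise, Arzelà–Ascoli and (4) would give two distinct continuous pairs with the same invariant density and the same transition operator. Self-adjointness would force their generators, and hence their forms and tensors, to agree. So $\delta\lesssim\|q'-q\|_{L^2}^{3/4}$ holds throughout $\Theta$.

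Estimate $q'$ by empirical orthogonal projection in $L^2(D\times D)$ onto piecewise polynomials of degree less than $2d$, on cubes of side $N^{-1/(6d)}$. The space has dimension $O(N^{1/3})$, and the squared bias is $O(N^{-2/3})$. By (23), $\mathbb E\|\widehat q-q'\|_{L^2}^2\lesssim N^{-2/3}$.

Choose a finite subset of $\Theta$ whose pair densities form a $1/N$-net in $L^2$. Select the first element whose pair density is closest to $\widehat q$. Then

$$
\mathbb E\,\delta^2\lesssim\mathbb E\|q'-q\|_{L^2}^{3/2}\lesssim N^{-1/2}. \qquad ∎
$$

*Upper bounds in Theorem 2.* Use the pilot as the reference pair. Divide the unused states into an odd number $k$ of disjoint blocks, each containing $n+1$ consecutive states, with $n\asymp N/k$. Fix a $1/N$-net of $\overline D$ with $O(N^d)$ points.

Take a net point $x$, an entry $(a,b)$, and $h=h_n(x)$. By (14) and the Hahn–Banach theorem, the functional $T\mapsto T_{ab}(x)$ is a sum of two functionals, each bounded by one term of (14). The first is represented by functions $\varphi_j\in\operatorname{dom}L$. Thus

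$$
\|\varphi\|\lesssim h^{-2-d/2}\rho^{3/2}=\sqrt n\,r_n(x),\qquad
\Big|T_{ab}(x)-\sum_j\int T\nabla u_j\cdot\nabla\varphi_j\Big|\lesssim r_n(x)\|T\|_{C^s} \tag{24}
$$

for all smooth symmetric $T$. There are finitely many pilots, net points and entries. We choose all these functions in advance, so the construction is measurable.

On each block, add the average of $F_\varphi(Y_i,Y_{i+1})$ to $S_{ab}(x)$. Take the median of the $k$ results and clip it to $[-\Lambda,\Lambda]$. Extend this estimate to $\overline D$ by nearest net points. Between a point and its net point, $S'$ changes by $O(1/N)$ and $r_n$ by a bounded factor.

The transition density is bounded. Hence, conditionally on all earlier states, a block has bounded density with respect to its stationary law. By (22)–(24), its conditional root mean square error is at most

$$
\sigma(x)=C_2\,r_n(x)\,(1+\sqrt n\,\delta^2).
$$

If the median has error above $v\sigma(x)$, then so do at least half of the blocks. Successive conditioning and Chebyshev's inequality give

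$$
\mathbb P\big(|\widehat S_{ab}(x)-S'_{ab}(x)|>v\sigma(x)\ \big|\ \text{pilot}\big)\le2^kv^{-k}\qquad(v\ge1).
$$

Lemma 10 shows that $\mathbb E(1+\sqrt n\,\delta^2)\lesssim1$.

For finite $p$, take a fixed odd $k>p$. Integrating the tail bound proves the reverse of (7), and bounds the $L^p$ risk by a constant times $\|r_N\|_{L^p}$. The profile satisfies

$$
r_N(x)\lesssim(t_N^*)^{2s}\min\{1,\,t_N^*/t_x\}^{3s/(2s+d+4)}.
$$

The last exponent exceeds one, so $\|r_N\|_{L^p}\lesssim(t_N^*)^{2s+1/p}$. This is the rate in (8).

For the supremum norm, take $v=4$ and $k\asymp\log N$ with $2^{-k}\le N^{-d-1}$. A union bound over the net, together with clipping, bounds the risk by $O(\sup_xr_n(x)+1/N)$. This is the rate in (9). ∎

**Scope and review status.** The estimator above is not the one in [1]. It requires knowledge of $s$ and $R$, and we make no claim about its computational cost. The threshold $8(d+4)$ has not been optimized. This note was written by an AI system and has not been refereed.
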